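\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Given:}}
\algrenewcommand\algorithmicensure{\textbf{Return:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathrm{P}\left[ #1 \right]}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
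\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}

\begin{document}
\title[A short proof of the Maly--Saab bound]{A short proof of the Maly--Saab bound\\ for quantized network layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maly and Saab quantize a trained network layer by pushing most weights to the ends of the quantizer range, without changing the output on the training data, and then rounding each weight. For Gaussian data they show that the relative error decays with the number of weights per neuron. We give a short proof of this theorem from convexity, Markov's inequality, and one Gaussian integral. No bound on the operator norm of a random matrix is needed, and hence no covering argument. The proof has explicit constants and removes a hypothesis on the number of neurons. It also yields their guarantee on the span of the data.
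\end{abstract}

\maketitle

\section{Introduction}

A layer of a feedforward neural network is a map $\x\mapsto\varphi(\W^\top\x)$, where the activation $\varphi$ is applied to each coordinate and the columns $\w_1,\dots,\w_{N_1}$ of $\W\in\R^{N_0\times N_1}$ are the \emph{neurons}. In \emph{post-training quantization} one is given $\W$ and a matrix $\X\in\R^{N_0\times m}$ whose columns are $m$ training samples. The task is to find a matrix $\Q$ whose entries take $B$ bits each and for which $\X^\top\Q$ is close to $\X^\top\W$.

For $N_0>m$, Maly and Saab \cite{MS} do this in two steps. They first move each neuron along $\ker(\X^\top)$ until all but at most $m$ of its entries equal $\pm\|\W\|_\infty$, and then round every entry to the nearest point of a uniform alphabet. Their main theorem \cite[Theorem 2.8]{MS} concerns standard Gaussian $\X$ and $m\ge\log N_1$. It states that
\begin{equation}\label{eq:MS}
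\frac{\|\X^\top\W-\X^\top\Q\|_F}{\|\X^\top\W\|_F}
\lesssim 2^{-B}\,\frac{\sqrt{N_1m\log N_0}\,\|\W\|_\infty}{\|\W\|_F}
\end{equation}
with probability at least $1-4N_1e^{-m}$. When the weights have comparable sizes, the right-hand side is of order $2^{-B}\sqrt{m\log(N_0)/N_0}$. The purpose of this note is to prove \eqref{eq:MS} by more elementary means.

\subsection{Related work}

The rate $\sqrt{m\log(N_0)/N_0}$ appears earlier in the analysis of a greedy quantizer by Lybrand and Saab \cite{LS} and by Zhang, Zhou, and Saab \cite{ZZS}. For the two-step method, the only earlier proof we know is the original one. It bounds the error deterministically in terms of
\begin{equation}\label{eq:Gamma}
\Gamma(\X)=\max_{T\subset[N_0],\ |T|=m}\big\|\X^\top|_T\big\|,
\end{equation}
the largest operator norm of an $m\times m$ submatrix of $\X^\top$. It then estimates $\Gamma(\X)$ by a union bound over $T$ and the norm bound for subgaussian matrices \cite[Theorem 4.4.5]{Ver}. That theorem in turn rests on covering numbers of spheres, the approximation of operator norms on nets, and a subgaussian tail inequality. The denominator in \eqref{eq:MS} is handled by Gaussian concentration and a second union bound, over the neurons.

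The first step of the method is a classical device of discrepancy theory, going back to Beck and Fiala \cite{BF} and to B\'ar\'any and Grinberg \cite{BG}. Related ideas appear in later work on quantization. Chee et al.\ \cite{DQ} walk to a vertex of a polytope cut out by sample gradients. Sao et al.\ \cite{Sao} follow the kernel step by the method of conditional expectations. Their analysis is short, but their final rounding uses the data, so it does not cover the nearest-point rounding in \eqref{eq:MS}.

The tools used below are standard. Tail bounds through the chi-squared moment generating function are familiar from the proof of the Johnson--Lindenstrauss lemma by Dasgupta and Gupta \cite{DG}. Our convexity step for the denominator is the one that Roosta-Khorasani and Ascher use for trace estimators \cite[proof of Theorem 1]{RA}.

\subsection{Contribution}

We keep the algorithm of \cite{MS}, along with the observation made there that the rounding error has at most $m$ nonzero entries. The simplification comes from the shape of this error: it lies in an $m$-dimensional cube. Passing to $\Gamma(\X)$ enlarges the cube to a Euclidean ball, which must then be discretized by a net. If one keeps the cube, it suffices to look at its vertices. After normalization, the squared numerator in \eqref{eq:MS} is then at most a maximum of finitely many $\chi^2_m$ variables, and the squared denominator is an average of $\chi_m^2$ variables. One integral controls both.

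The complete proof consists of Theorem \ref{thm:neuron}, Corollary \ref{cor:neuron}, and Theorem \ref{thm:layer}, each of which takes a few lines and quotes no outside estimate. The deterministic part is about as long as in \cite{MS}, and the saving is in the probabilistic part. We obtain \eqref{eq:MS} with constant $50$ and probability at least $1-2e^{-m}$, for every $N_1$.

The other error bounds of \cite{MS} follow as well, with two necessary corrections. In the deterministic bounds \cite[Theorems 2.2 and 2.7]{MS}, the factor $2^{-B}$ stands for the distortion of the quantizer, whose exact value is $(2^B-1)^{-1}$. In the single-neuron bound \cite[Corollary 2.3]{MS}, the stated failure probability $4N_0^{-m}$ omits the term $2e^{-m}$ that occurs in its proof. Lemma \ref{lem:example} shows that these statements are false as printed. Neither correction affects \eqref{eq:MS}.

\subsection{Notation}

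Throughout, $N_0>m\ge1$, so $N_0\ge2$. Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\lesssim$ hides an absolute constant. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ for the operator norm, the Frobenius norm, and the largest modulus of an entry. The matrix $\X^\top|_T$ consists of the columns of $\X^\top$ indexed by $T$. We call $\X$ \emph{Gaussian} if its entries are independent $\mathcal N(0,1)$ variables. Results of \cite{MS} are numbered as in the arXiv version.

\section{Quantizing a network layer}

We first recall the method. Fix $c>0$, and call a coordinate of $\z\in[-c,c]^{N_0}$ \emph{free} if $|z_i|<c$.

\begin{algorithm}[H]
\caption{Pre-processing of Maly and Saab}\label{alg}
\begin{algorithmic}[1]
\Require $\X\in\R^{N_0\times m}$ and $\w\in[-c,c]^{N_0}$
\State $\z\gets\w$, and $z_i\gets c$ for each zero row $i$ of $\X$
\While{$\z$ has more than $m$ free coordinates}
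\State Choose a nonzero $\bb\in\ker(\X^\top)$ supported on the free coordinates
\State $\z\gets\z+\alpha\bb$, with $\alpha>0$ as large as possible subject to $\|\z+\alpha\bb\|_\infty\le c$
\EndWhile
\Ensure $\widehat\w=\z$
\end{algorithmic}
\end{algorithm}

The vector $\bb$ exists because more than $m$ vectors in $\R^m$ are linearly dependent. Each pass changes only free coordinates and moves at least one of them to $\pm c$. The loop therefore ends, and
\begin{equation}\label{eq:output}
\X^\top\widehat\w=\X^\top\w,\qquad \|\widehat\w\|_\infty\le c,\qquad
\widehat\w\text{ has at most $m$ free coordinates.}
\end{equation}
Our upper bounds use only \eqref{eq:output}, so they hold however the kernel vectors are chosen.

\begin{definition}[Uniform $B$-bit quantizer]\label{def:Q}
For $B\in\mathbb N$, let $\Ac_c$ consist of $2^B$ equally spaced points, the first being $-c$ and the last $c$. The quantizer $Q_c$ sends each entry of its argument to a nearest point of $\Ac_c$, with ties broken arbitrarily. Its distortion is half the spacing:
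\begin{equation}\label{eq:delta}
\delta:=\max_{|z|\le c}|z-Q_c(z)|=\frac{c}{2^B-1}\le 2\cdot2^{-B}c.
\end{equation}
The \emph{quantization} of $\w\in[-c,c]^{N_0}$ is $\q=Q_c(\widehat\w)$.
\end{definition}

\subsection{Quantizing a single neuron}

Let $\Sc$ be the set of vectors in $\{-1,0,1\}^{N_0}$ with exactly $m$ nonzero entries, so that $|\Sc|=2^m\binom{N_0}{m}\le(2N_0)^m$. In place of $\Gamma(\X)$ we work with
\[
\Delta(\X)=\max_{\s\in\Sc}\|\X^\top\s\|_2 .
\]

\begin{theorem}\label{thm:neuron}
Let $\X\in\R^{N_0\times m}$, and let $\q$ be the quantization of $\w\in[-c,c]^{N_0}$. Then
\[
\|\X^\top\w-\X^\top\q\|_2\le\delta\,\Delta(\X)\le\delta\sqrt m\,\Gamma(\X).
\]
\end{theorem}

\begin{proof}
Take a set $T$ of $m$ indices containing the free coordinates of $\widehat\w$. Since $\pm c\in\Ac_c$, the vector $\widehat\w-\q$ vanishes outside $T$, and its entries lie in $[-\delta,\delta]$. It thus belongs to a cube with vertices in $\delta\Sc$, so
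\begin{equation}\label{eq:hull}
\widehat\w-\q\in\delta\operatorname{conv}(\Sc).
\end{equation}
As $\X^\top(\w-\q)=\X^\top(\widehat\w-\q)$, the first inequality follows from convexity of the norm. The second holds because each $\s\in\Sc$ has $m$ nonzero entries and $\|\s\|_2=\sqrt m$.
\end{proof}

Now let $\X$ be Gaussian. For a fixed $\bv\ne\0$, the variable
$Z(\bv)=\|\X^\top\bv\|_2^2/\|\bv\|_2^2$
is a sum of $m$ squares of independent $\mathcal N(0,1)$ variables. Hence, for $\lambda<1/2$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z(\bv)}
=\Big(\frac1{\sqrt{2\pi}}\int_\R e^{-(1-2\lambda)t^2/2}\,dt\Big)^m
=(1-2\lambda)^{-m/2}.
\end{equation}
This is the only property of the distribution of $\X$ needed for \eqref{eq:MS}.

\begin{corollary}\label{cor:neuron}
If $\X$ is Gaussian, then $\Delta(\X)\le5m\sqrt{\log N_0}$ with probability at least $1-N_0^{-3m}$. On this event, $\|\X^\top\w-\X^\top\q\|_2\le5\delta m\sqrt{\log N_0}$ for all $\w\in[-c,c]^{N_0}$ simultaneously.
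\end{corollary}

\begin{proof}
We have $\Delta(\X)^2/m=\max_{\s\in\Sc}Z(\s)$. Bounding the maximum by a sum and taking $\lambda=1/4$ in \eqref{eq:mgf} gives
\[
\E e^{\Delta(\X)^2/(4m)}\le\sum_{\s\in\Sc}\E e^{Z(\s)/4}\le(2N_0)^m\,2^{m/2}\le N_0^{3m}.
\]
By Markov's inequality, $\prob{\Delta(\X)^2>25m^2\log N_0}\le N_0^{3m-25m/4}\le N_0^{-3m}$. The second claim follows from Theorem \ref{thm:neuron}.
\end{proof}

\subsection{Quantizing a whole layer}

The event in Corollary \ref{cor:neuron} already covers every neuron. It remains to bound the denominator in \eqref{eq:MS}, for which we use \eqref{eq:mgf} with a negative $\lambda$.

\begin{theorem}\label{thm:layer}
Let $\W\in\R^{N_0\times N_1}$ be a fixed nonzero matrix, let $c=\|\W\|_\infty$, and let the columns of $\Q$ be the quantizations of the columns of $\W$.
\begin{enumerate}
\item[(i)] For every $\X\in\R^{N_0\times m}$,
\[
\|\X^\top\W-\X^\top\Q\|_F\le\delta\sqrt{N_1}\,\Delta(\X)\le\delta\sqrt{N_1m}\,\Gamma(\X).
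\]
\item[(ii)] If $\X$ is Gaussian, then with probability at least $1-2e^{-m}$,
\begin{equation}\label{eq:main}
\frac{\|\X^\top\W-\X^\top\Q\|_F}{\|\X^\top\W\|_F}
\le25\,\delta\,\frac{\sqrt{N_1m\log N_0}}{\|\W\|_F}
\le50\cdot2^{-B}\,\frac{\sqrt{N_1m\log N_0}\,\|\W\|_\infty}{\|\W\|_F}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), square the bound of Theorem \ref{thm:neuron} and sum over the columns. For (ii), put $p_i=\|\w_i\|_2^2/\|\W\|_F^2$. These numbers add up to one and, summing over the nonzero columns,
\[
V:=\frac{\|\X^\top\W\|_F^2}{\|\W\|_F^2}=\sum_ip_iZ(\w_i).
\]
Convexity of the exponential and \eqref{eq:mgf} with $\lambda=-12$ give
\[
\E e^{-12V}\le\sum_ip_i\,\E e^{-12Z(\w_i)}=5^{-m}.
\]
By Markov's inequality, $\prob{V\le m/25}\le e^{12m/25}5^{-m}\le e^{-m}$. Together with Corollary \ref{cor:neuron}, this shows that
\[
\|\X^\top\W\|_F\ge\tfrac15\sqrt m\,\|\W\|_F
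\qquad\text{and}\qquad
\Delta(\X)\le5m\sqrt{\log N_0}
\]
outside an event of probability at most $e^{-m}+N_0^{-3m}\le2e^{-m}$. Now apply (i) and \eqref{eq:delta}.
\end{proof}

This completes the proof of \eqref{eq:MS}. Dividing (i) by $\|\X^\top\W\|_F$ gives \cite[Theorem 2.7]{MS}, and the case $N_1=1$ gives \cite[Theorem 2.2 and Corollary 2.3]{MS}, each corrected as described in the introduction.

\begin{remark}
The quantity $\delta\Delta(\X)$ is exactly the worst-case error of the method on a neuron. Given $\s\in\Sc$ and $0<\theta<1$, set $w_i=-(1-\theta)\delta s_i$ on the support of $\s$ and $w_i=c$ elsewhere. Then Algorithm \ref{alg} does not enter its loop, and its first line changes only coordinates that $\X^\top$ ignores. The points of $\Ac_c$ closest to zero are $\pm\delta$, so $\X^\top(\w-\q)=\theta\delta\,\X^\top\s$. Now maximize over $\s$ and let $\theta\to1$.
\end{remark}

\begin{remark}
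The extension to subgaussian data mentioned in \cite{MS} is equally direct. Suppose that the columns $\x_j$ of $\X$ are independent, and that $\xi=\langle\x_j,\bu\rangle$ satisfies $\E\xi^2=1$ and $\E e^{\xi^2/K^2}\le2$ for every $j$ and every unit vector $\bu$. Then $\E e^{Z(\bv)/K^2}\le2^m$, and the proof of Corollary \ref{cor:neuron} gives $\Delta(\X)\le2Km\sqrt{\log N_0}$ with probability at least $1-N_0^{-m}$. Moreover $\E\xi^4\le2K^4$, so for $\mu=1/(2K^4)$,
\[
\E e^{-\mu\xi^2}\le1-\mu+\mu^2K^4\le e^{-\mu/2}.
\]
Convexity gives $\E e^{-\mu V}\le e^{-\mu m/2}$, whence $\prob{V\le m/4}\le e^{-\mu m/4}$. The first inequality in \eqref{eq:main} therefore holds with $4K$ in place of $25$, with probability at least $1-N_0^{-m}-e^{-m/(8K^4)}$.
\end{remark}

\subsection{Inputs in the span of the data}

Maly and Saab also bound the error on linear combinations of the samples \cite[Theorem 2.6]{MS}, using an estimate for the smallest singular value of $\X$. The inclusion \eqref{eq:hull} makes that estimate unnecessary too. It also improves their denominator $\sqrt{N_0}-\sqrt m$ to $\sqrt{N_0}$.

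\begin{theorem}\label{thm:span}
Let $\X$ be Gaussian. With probability at least $1-N_0^{-3m}$, every $\w\in[-c,c]^{N_0}$, its quantization $\q$, and every $\z$ in the column span of $\X$ satisfy
\[
|\z^\top(\w-\q)|\le5\delta\,\frac{m\sqrt{\log N_0}}{\sqrt{N_0}}\,\|\z\|_2 .
\]
\end{theorem}

\begin{proof}
Let $\bP$ be the orthogonal projection onto the column span of $\X$. Then $\bP\w=\bP\widehat\w$ by \eqref{eq:output}, so \eqref{eq:hull} yields
\[
|\z^\top(\w-\q)|=|\z^\top\bP(\widehat\w-\q)|\le\delta\,\|\z\|_2\max_{\s\in\Sc}\|\bP\s\|_2 .
\]
The bound on $\Delta(\X)$ in Corollary \ref{cor:neuron} used only that $\E e^{\|\X^\top\bu\|_2^2/4}\le2^{m/2}$ for unit vectors $\bu$. By Lemma \ref{lem:proj}, this remains true with $\sqrt{N_0}\,\bP$ in place of $\X^\top$. Hence $\sqrt{N_0}\max_{\s\in\Sc}\|\bP\s\|_2\le5m\sqrt{\log N_0}$ with probability at least $1-N_0^{-3m}$.
\end{proof}

\appendix

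\section{Technical addendum}

Neither lemma below is needed for Theorem \ref{thm:layer}. The first is a standard comparison between random projections and Gaussian matrices.

\begin{lemma}\label{lem:proj}
Let $\bP$ be the orthogonal projection onto the column span of a Gaussian $\X\in\R^{N_0\times m}$. Then $\E e^{N_0\|\bP\bu\|_2^2/4}\le2^{m/2}$ for every unit vector $\bu$.
\end{lemma}

\begin{proof}
Let $\g$ be a standard Gaussian vector in $\R^{N_0}$, independent of $\X$. The law of the span is invariant under orthogonal maps. Conditionally on $\g$, the variables $\|\g\|_2\|\bP\bu\|_2$ and $\|\bP\g\|_2$ therefore have the same law. Since $\E\|\g\|_2^2=N_0$, Jensen's inequality in $\g$ gives
\[
\E e^{N_0\|\bP\bu\|_2^2/4}\le\E e^{\|\g\|_2^2\|\bP\bu\|_2^2/4}=\E e^{\|\bP\g\|_2^2/4}=2^{m/2}.
\]
The last equality holds because $\bP$ has rank $m$ almost surely, so that $\|\bP\g\|_2^2$ is a $\chi^2_m$ variable conditionally on $\bP$.
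\end{proof}

The second lemma justifies the two corrections stated in the introduction.

\begin{lemma}\label{lem:example}
Let $m=1$, $c=1$, and $\w=(0,1,\dots,1)^\top\in\R^{N_0}$, with quantization $\q$.
\begin{enumerate}
\item[(i)] If $\X=(1,\dots,1)^\top$, then $|\X^\top(\w-\q)|=(2^B-1)^{-1}>2^{-B}\,\Gamma(\X)\sqrt m\,\|\w\|_\infty$.
\item[(ii)] If $\X$ is Gaussian and $C>0$ is any constant, then for all sufficiently large $N_0$,
\[
\prob{\frac{|\X^\top(\w-\q)|}{|\X^\top\w|}>C\,2^{-B}\,\frac{\sqrt{m\log N_0}\,\|\w\|_\infty}{\|\w\|_2}}>4N_0^{-m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\w$ has one free coordinate, and $\X$ has no zero row (almost surely in (ii)). Thus $\widehat\w=\w$ and $|\X^\top(\w-\q)|=\delta|X_1|$, where $X_1$ is the first entry of $\X$. This gives (i), since $\Gamma(\X)=1$ there.

In (ii), $X_1$ and $\X^\top\w/\|\w\|_2$ are independent $\mathcal N(0,1)$ variables. The relative error is therefore $\delta|\eta|/\|\w\|_2$ with $\eta$ standard Cauchy. As $\delta>2^{-B}$, the probability in question is at least
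\[
\prob{|\eta|>C\sqrt{\log N_0}}=\frac2\pi\arctan\frac1{C\sqrt{\log N_0}},
\]
which exceeds $4/N_0$ for large $N_0$.
\end{proof}

\end{document}
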